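# Limits of Smoothing in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of adversarial training is not smooth in the parameters. Kanai et al. showed that the objective of EntropySGD restores smoothness, but they analyzed an exact integral, which training replaces by a short inner loop. We determine, up to logarithmic factors, how much smoothness any inner loop of $K$ rounds can deliver. Suppose that each round makes polynomially many calls to an optimal attack and that the smoothed loss must stay within $\Delta$ of the adversarial loss. The best possible Lipschitz constant of its gradient is then $\frac{G^2}{\Delta}(1+D/K^2)$. Here $G$ bounds the effect of an attack on the gradient, and $D$ is an explicit factor that depends on the constraint and on the dimensions. The lower bound holds for convex losses and allows queries anywhere in the parameter space. It strengthens to $D/Q$ in place of $D/K^2$ for a single chain of $Q$ steps. With $m$ parameters, smoothness without dimension factors can therefore require $m^{1/4}$ rounds and $\sqrt m$ attack calls.

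## 1 Introduction

Adversarial training [12] minimizes a pointwise maximum of losses, so the gradient of its objective can jump [11]. Kanai et al. [7] related these jumps to the constraint on the attack and proposed EntropySGD [4] as a remedy. They proved that its objective is smooth on bounded sets, ran it with 20 or 30 Langevin steps per update, and left smoothing methods tailored to adversarial training for future work.

We ask how far any such method can go. Two standard methods mark the extremes. Adding Gaussian noise to the parameters needs one attack per update, but the resulting smoothness constant grows with the dimension. The Moreau envelope has a dimension-free constant, but each gradient requires solving an optimization problem. The known black-box lower bound for randomized smoothing algorithms [10] does not locate the trade-off, because its hard functions cannot be adversarial losses of smooth models.

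We work under the assumption used in [7, 11], with $d$ input coordinates, $m$ parameters and an $L_p$ constraint. We show that the optimal smoothness after $K$ rounds of attack calls is

$$
\widetilde\Theta\!\left(\frac{G^2}{\Delta}\Big(1+\frac{D}{K^2}\Big)\right),
\qquad
D=d^{\min\{1/2,\;1-1/p\}}+\frac{\sqrt{m\,C_{\theta\theta}\Delta}}{G},
\tag{1}
$$

where $C_{\theta\theta}$ is the smoothness constant of the clean loss.

We first prove the lower bound. It uses two lists of attacks that conceal each other. From one parameter vector an algorithm can find only the first list, and from a nearby one it can find only the second. We then give a method that attains the bound. Finally, we apply the construction to EntropySGD, both to its exact objective and to the finite loop that is run in practice.

## 2 Preliminaries

### 2.1 Adversarial loss

Let $x_1,\dots,x_N\in\mathbb R^d$ be the data, with labels suppressed, and let $\theta\in\mathbb R^m$. For $1\le p\le\infty$, the adversarial loss is

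$$
L_\varepsilon(\theta)=\frac1N\sum_{i=1}^N\max_{\|\delta\|_p\le\varepsilon}\ell(x_i+\delta,\theta),
$$

and $L_0$ is the clean loss. We write $\|\cdot\|$ for the Euclidean norm. A function is $C_s$-smooth if its gradient is $C_s$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1** ([7, 11]). The loss $\ell$ is continuous, and it is $C_\theta$-Lipschitz and $C_{\theta\theta}$-smooth in $\theta$. The gradient $\nabla_\theta\ell$ is $C_{\theta x}$-Lipschitz in $x$.

Define

$$
r_p=\varepsilon\max\{1,d^{1/2-1/p}\},\qquad G=C_{\theta x}r_p,\qquad W_p=d^{\min\{1/2,\,1-1/p\}}.
$$

The number $r_p$ is the Euclidean radius of the constraint set, so an attack changes the gradient by at most $G$. Up to a logarithmic factor, $W_p$ is the Gaussian width of that set divided by its radius. For an accuracy $\Delta>0$, let $D$ be as in (1). Throughout we assume

$$
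d\le m,\qquad 0<G\le C_\theta,\qquad C_{\theta\theta}\Delta\le G^2 .
$$

The last condition says that rounding a kink of size $G$ to accuracy $\Delta$ costs at least as much curvature as the clean loss already has.

### 2.2 EntropySGD and general smoothers

EntropySGD minimizes $-F$, where

$$
F(\theta)=\log\int\exp\Big(-L_\varepsilon(\theta')-\frac\gamma2\|\theta-\theta'\|^2\Big)d\theta'.
\tag{2}
$$

It estimates $\nabla F(\theta)$ by a Langevin chain that runs one attack at each step. The following model contains this and other black-box inner loops.

An *instance* consists of data, a loss satisfying Assumption 1, and a rule that selects one optimal attack when there are several. An algorithm knows the constants above and can make two kinds of calls.

- An *attack call* at $\theta'$ returns an optimal perturbation for every data point. It also returns the value and all existing derivatives of $\ell$ at the attacked points.
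- An *evaluation call* returns the same local information at parameters and perturbations chosen by the algorithm. These calls cover the clean loss and the steps of projected gradient descent.

An algorithm has *budget* $(K,Q)$ if it always submits its attack calls in at most $K$ batches, called rounds, and makes at most $Q$ calls in total. Evaluation calls may be made adaptively at any time and do not count as rounds. We take $1\le K\le Q$ and put $\Lambda=\log(2mQ)$.

**Definition 1.** A randomized algorithm is a $(\Delta,C_s)$-*smoother* if the following holds for every instance. There is a $C_s$-smooth function $\tilde L$ with $|\tilde L-L_\varepsilon|\le\Delta$ on $\mathbb R^m$ such that, on every input $\theta$, the output $\hat g$ satisfies

$$
\|\mathbb E\hat g-\nabla\tilde L(\theta)\|\le G/\sqrt m,
\qquad
\mathbb E\|\hat g-\nabla\tilde L(\theta)\|^2\le m^2G^2 .
\tag{3}
$$

All maps, including the choice of $\tilde L$, are taken to be measurable. The surrogate $\tilde L$ need not be convex, and the algorithm need not evaluate it.

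### 2.3 Related work

The adversarial loss is smooth when the inner problem is strongly concave [16], and it is locally smooth along nondegenerate maximizers [7]. In general, the gradient is Lipschitz only up to an additive term $2G$ [11], which enters stability bounds [18]. Noise injection [20] and the Moreau envelope [19] have been used to counter this term.

The closest work is that of Kornowski and Shamir [10], from which Definition 1 is adapted. They show that efficient smoothing of *nonconvex* Lipschitz functions loses a factor $\sqrt m$, up to logarithms. Their theorem tolerates more bias than (3), but it assumes queries near the input and a form of translation invariance. Their hard function has concave corners, which Assumption 1 excludes. Lower bounds for deterministic nonconvex smoothing appear in [6, 9], and Duchi et al. [5] treat smoothing by convolution. Our lower bound uses convex functions, covers randomized algorithms, and assumes neither locality nor invariance.

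Several ingredients of our proofs come from earlier work:

- Linear pieces that are revealed one round at a time are due to Nemirovski [13].
- A wall that makes distant queries useless is due to Bubeck et al. [3].
- Summing small increments of the surrogate follows [10].
- The upper bound combines Gaussian smoothing with acceleration, as in [5].

If surrogates are required to be convex, the rate $\sqrt m/K^2$ for general convex functions can also be deduced from [3] by running an accelerated method on the surrogate. That route does not cover nonconvex surrogates, gives only $\sqrt m/Q^2$ in terms of calls, and does not involve the attack constraint. Our main new ingredient is the mutual concealment in Lemma 3.

## 3 Optimal smoothing of adversarial loss

All proofs are in Appendix A. In Sections 3.1 and 3.2 we assume $d\ge100\Lambda$.

### 3.1 A family of convex adversarial losses

Let $G_0=c_0G/\sqrt\Lambda$, where $c_0\le1/4$ is an absolute constant fixed in the proof of Lemma 1. For an ordered list $Z$ of vectors in $\mathbb R^n$, put

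$$
f_Z(y)=\max\Big\{w(y),\ \max_{z\in Z}\langle z,y\rangle\Big\}.
$$

The *wall* $w$ is one of the following two functions. In both cases $\kappa\le1$ and $R=8\Delta/(G_0\kappa)$.

- **(a)** Take $n=m$ and $\kappa=\sqrt{C_{\theta\theta}\Delta}/G$. Let $w(y)=\kappa\|y\|$ for $\|y\|\ge R$, and $w(y)=\kappa(\|y\|^2+R^2)/(2R)$ otherwise.
- **(b)** Take $n=\lfloor d/4\rfloor$ and $\kappa=W_p/\sqrt d$. Let $w(y)=\kappa\|y\|$.

Wall (a) comes from the curvature of the loss, and wall (b) comes from the constraint set. We use the one with the larger value of $\kappa\sqrt n$. Then

$$
\kappa\sqrt n\ge D/4,\qquad w(y)\ge\kappa\|y\|,\qquad w(y)=\kappa R\ \text{ when }\|y\|=R .
\tag{4}
$$

The *max oracle* for $Z$ answers a query $y$ with "wall" if $f_Z(y)=w(y)$, and otherwise with the first maximizing vector of $Z$.

**Lemma 1.** Let $w$ be wall (a), wall (b), or the zero function on $\mathbb R^m$. To each list $Z$ of at most $2Q+2$ distinct vectors of norm at most 4, one can assign a random instance with one data point such that the following hold.

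1. The loss $\ell$ is convex and $G$-Lipschitz in $\theta$. Moreover $L_\varepsilon(\theta)=G_0f_Z(y)$, where $y$ consists of the first $n$ coordinates of $\theta$.
2. Every algorithm with budget $(K,Q)$ has a simulator with the same budget that uses only the max oracle. For every $Z$ and every input, the two can be coupled so that the simulator reproduces the whole run with probability at least $1-m^{-3}/4$.

### 3.2 Lower bound

Let $\tau=(30/c_0)\sqrt{\Lambda/n}$ and $b=8\tau/\kappa$. We use two schedules, each of which specifies a length $J$, offsets $o_1,\dots,o_J$ and a step $h$:

$$
\begin{aligned}
&\text{staggered:}&&J=K,&&o_i=(i-1)b,&&h=Kb;\\
&\text{tied:}&&J=Q+1,&&o_i=0,&&h=b .
\end{aligned}
$$

The next two lemmas assume

$$
hJ\le1/36 .
\tag{5}
$$

Since $h\ge8/\sqrt n$, this implies $J\le\sqrt n/288$, and hence $2J+2\le n/2$.

A *frame* is an orthonormal system $(e,v_1,\dots,v_J)$ in $\mathbb R^n$. Its *list at level* $t\in[2,3]$ is $Z=(z_1,\dots,z_J)$, where

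$$
z_i=\alpha_ie+v_i,\qquad\alpha_i=\kappa(t-o_i).
$$

We say that $Z$ *conceals* a list $Z'$ of at most $J$ vectors if every $z'\in Z'$ satisfies

$$
\|z'\|\le4,\qquad z'\perp v_1,\dots,v_J,\qquad 0\le\langle z',e\rangle\le\kappa(t-h).
$$

**Lemma 2.** Let $Z$ conceal $Z'$, and let $Y$ be their concatenation in either order. Let $U$ be a uniformly random orthogonal matrix and let $s\ge0$. Run a max-oracle algorithm with budget $(K,Q)$ on the input $sUe$. With probability at least $1-m^{-3}/2$, its runs on $UY$ and on $UZ$ are identical.

Concealment can be mutual even when the directions $e$ of the two frames are very close.

**Lemma 3.** Let $t,t'\in[2,3]$ with $|t-t'|\le h$, and let $\nu=12h\kappa\sqrt J$. There are frames $(e,v_1,\dots,v_J)$ and $(e',v'_1,\dots,v'_J)$ whose lists $Z$ and $Z'$, at levels $t$ and $t'$, conceal each other and satisfy

$$
\|e-e'\|=\nu,\qquad\langle v_i,e'\rangle=-h\alpha_i,\qquad\langle v'_i,e\rangle=-h\alpha'_i .
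$$

For the loss built from both lists, a smoother sees only level $t$ from $Re$ and only level $t'$ from $Re'$. Smoothness then limits how much the surrogate can rise when the level rises by $h$. Accuracy forces it to rise by $4\Delta$ between levels 2 and 3. Comparing the two gives the main result.

**Theorem 1.** If $d\ge100\Lambda$, every $(\Delta,C_s)$-smoother with budget $(K,Q)$ satisfies

$$
C_s\ \ge\ c\,\frac{G^2}{\Delta}\left(1+\frac{D}{\Lambda^{3/2}\min\{K^2,Q\}}\right).
$$

This holds even if the smoother only has to work for instances with one data point, $L_\varepsilon\ge0$, and $\ell$ convex and $G$-Lipschitz in $\theta$.

### 3.3 A matching smoother

The clean loss is already smooth, so we smooth only the gap $H=L_\varepsilon-L_0$. Let $H_\sigma(\theta)=\mathbb EH(\theta+\sigma\xi)$ with $\xi\sim\mathcal N(0,I_m)$.

**Lemma 4.** For every instance and every $\sigma>0$, the function $H_\sigma$ is $G$-Lipschitz and $(G/\sigma)$-smooth, and $\nabla^2H_\sigma\succeq-2C_{\theta\theta}I$. Moreover,

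$$
|H_\sigma-H|\le\sigma GW_p\sqrt{2\log(2d)}+C_{\theta\theta}m\sigma^2 .
$$

The two error terms correspond to the two walls. We take $\sigma$ as large as they allow and use the $K$ rounds to compute the gradient of a Moreau envelope of $H_\sigma$.

**Theorem 2.** For every $K\ge1$, there is a $(\Delta,C_s)$-smoother with budget $(K,33mK)$ and

$$
C_s\le\frac{G^2}{\Delta}\left(5+\frac{23\,D\log^{5/2}(8m)}{K^2}\right).
$$

No convexity of $\ell$ is required.

Theorems 1 and 2 prove (1) for $33mK\le Q\le\mathrm{poly}(m)$ and $d\ge100\Lambda$. In particular, up to logarithmic factors, $\sqrt D$ rounds are necessary and sufficient to reach the dimension-free constant $G^2/\Delta$.

| Loss | Constraint | Rounds |
|---|---|---|
| $C_{\theta\theta}=0$ | $1\le p\le2$ | $d^{(1-1/p)/2}$ |
| $C_{\theta\theta}=0$ | $2\le p\le\infty$ | $d^{1/4}$ |
| $C_{\theta\theta}=G^2/\Delta$ | any $p$ | $m^{1/4}$ |

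Kanai et al. [7] observed in two-dimensional plots that smoothing largely removes the difference between the $L_2$ and $L_\infty$ constraints. Formula (1) gives a worst-case version of this observation. At equal Euclidean radius, all constraints with $p\ge2$ have the same optimal constant up to logarithms, whereas $p<2$ can be polynomially easier.

### 3.4 Limitations of the analysis

The trade-off is tight in the number of rounds, but we do not determine the optimal number of calls. For dimension-free smoothness, Theorem 1 requires about $D$ calls, while Theorem 2 uses about $m\sqrt D$.

Two features of the model matter. First, the budget is a worst-case bound, as it is for a loop of fixed length. Multilevel estimators of Moreau gradients have small *expected* cost because they occasionally run a very long loop [1]. Second, the bias must be small. With $K$ subgradient steps one already approximates a Moreau gradient within $O(G/\sqrt K)$ in any dimension, which shrinks the additive term of [11] without removing it.

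Finally, the bounds concern black-box methods over the whole class in Assumption 1. They do not rule out better smoothing of a specific architecture, and they are not lower bounds on total training time.

## 4 Consequences for EntropySGD

For convex losses, the objective (2) is globally $\gamma$-smooth. Theorem 1 turns this into a lower bound on the cost of its gradient, whichever sampler is used.

**Corollary 1.** Let $0<\gamma\le C_{\theta\theta}$ and $d\ge100\Lambda$. Suppose that an algorithm with budget $(K,Q)$ estimates $-\nabla F$ with the accuracy (3) for every instance and input. Then

$$
\min\{K^2,Q\}\ge c\,\Lambda^{-3/2}\min\{\sqrt m,\ G/\sqrt\gamma\}.
$$

A shorter loop might miss $-\nabla F$ and still have a smooth mean update, which need not be a gradient field. The next theorem limits this possibility without any assumption on bias.

Call an algorithm an *averaging loop of radius $r$* if two conditions hold on all $G$-Lipschitz instances. With probability at least $3/4$, all its attack calls lie within distance $r$ of its input. Its output is a convex combination of the parameter gradients returned by these calls, plus a term of mean zero.

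**Theorem 3.** Let $d\ge100\Lambda$ and $Q\le c\sqrt{m/\Lambda}$. Let $\bar g(\theta)$ be the mean output of an averaging loop of radius $r>0$ with at most $Q$ calls. There are an instance with $\ell$ linear in $\theta$ and points $\theta_1,\theta_2$ such that

$$
\|\theta_1-\theta_2\|\le Cr\sqrt{\frac{\Lambda Q}{m}},
\qquad
\|\bar g(\theta_1)-\bar g(\theta_2)\|\ge\frac{cG}{\sqrt{\Lambda Q}} .
$$

The inner loop of EntropySGD starts at $\theta'=\theta$ and iterates

$$
\theta'\leftarrow\theta'-\eta'\big(\nabla L_\varepsilon(\theta')+\gamma(\theta'-\theta)\big)+\text{noise}.
$$

It outputs $\gamma(\theta-\bar\theta)$, where $\bar\theta$ is a fixed weighted average of the iterates. For $\eta'\gamma\le1$, unrolling the recursion shows that this is a fixed multiple of an averaging loop. Its radius is $G/\gamma$ plus a bound on the accumulated noise. Thus, for fixed $Q$ and $r$, the normalized mean update can change by order $G/\sqrt Q$, up to a logarithm, over a distance that tends to zero as $m$ grows.

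## 5 Conclusion

The smoothness that an inner loop can add to the adversarial loss is governed by the length of the loop. With large batches, the dimension factor $D$ decays as $1/K^2$, and no black-box method does better. With a single chain it decays at most as $1/Q$. Whether some method attains the rate $D/Q$ remains open.

## A Proofs

### A.1 Proof of Lemma 1

The data point is the origin. We use two disjoint blocks of input coordinates. The block $\delta^1$ has size $2\lfloor d/4\rfloor$. The block $\delta^2$ has size $k$, where $k=\lceil40\Lambda\rceil$ if $p\le2$ and $k=\lfloor d/2\rfloor$ if $p>2$. In both cases $40\Lambda\le k\le d/2$.

**The wall.** We first define a function $\ell_w(\delta^1,y)$ whose maximum over $\|\delta^1\|_p\le\varepsilon$ is $w(y)$. For wall (a) and the zero wall, take $\ell_w=w(y)$.

For wall (b), we use Kashin's theorem [8]: there is an $n$-dimensional subspace $E\subset\mathbb R^{2n}$ on which $\|x\|_1\ge c\sqrt n\|x\|$. Identify $E$ with $\mathbb R^n$, and let $P$ be the orthogonal projection onto it. The support function of $P([-1,1]^{2n})$ is the $L_1$ norm on $E$, so this set contains the ball of radius $c\sqrt n$. The $L_p$ ball of radius $\varepsilon$ contains the cube of half-side $\varepsilon d^{-1/p}$. Its projection therefore contains a ball of radius

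$$
s_1=c\,\varepsilon d^{1/2-1/p}=c\,\kappa r_p .
$$

Let $\Pi$ be the nearest-point map onto the unit ball, and put $\ell_w=\kappa\langle\Pi(P\delta^1/s_1),y\rangle$.

In all cases $\ell_w$ is convex in $y$, we have $\|\nabla_y\ell_w\|\le1$, and $\nabla_y\ell_w$ is $(C/r_p)$-Lipschitz in $\delta^1$. For wall (a), $G_0\ell_w$ is smooth in $y$ with constant

$$
G_0\kappa/R=G_0^2\kappa^2/(8\Delta)\le C_{\theta\theta}.
$$

In the other cases it is linear in $y$.

**Keys.** By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. A greedy choice thus gives at least $e^{k/8}\ge(2mQ)^5$ sign vectors at pairwise Hamming distance at least $k/4$. Scale them by $\varepsilon k^{-1/p}$ and call them *keys*. Each key has $L_p$ norm $\varepsilon$ and Euclidean norm

$$
s_2=\varepsilon k^{1/2-1/p}\ge c\,r_p/\sqrt\Lambda,
$$

and distinct keys are at distance at least $s_2$.

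For each key $u$, choose a smooth $(4/s_2)$-Lipschitz function $\chi_u:\mathbb R^k\to[0,1]$ with $\chi_u(u)=1$ and support in the closed ball of radius $s_2/3$ around $u$. These supports are disjoint and avoid the origin.

**The loss.** Assign keys $u(z)$ to the vectors of $Z$ by a uniformly random injection, and set

$$
\ell(\delta,\theta)=G_0\Big[\ell_w(\delta^1,y)+\sum_{z\in Z}\chi_{u(z)}(\delta^2)\big(\langle z,y\rangle-\ell_w(\delta^1,y)\big)\Big].
$$

For fixed $\delta$, the bracket is a convex combination of $\ell_w$ and at most one linear piece. Hence $\ell$ is convex, $C_{\theta\theta}$-smooth and $4G_0$-Lipschitz in $\theta$, and $4G_0\le G$. The Lipschitz constant of $\nabla_\theta\ell$ in $\delta$ is at most $G_0(C/r_p+20/s_2)$. This is at most $C_{\theta x}$ once $c_0$ is a small enough absolute constant.

The bracket never exceeds $f_Z(y)$. It equals $\langle z,y\rangle$ at the feasible point $(\delta^1,\delta^2)=(0,u(z))$. It equals $w(y)$ at a feasible point $(\delta^1(y),0)$, which we choose independently of $Z$ and the keys. So $L_\varepsilon=G_0f_Z$. We let an attack call return the point that corresponds to the answer of the max oracle.

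**Simulation.** When the max oracle returns a vector for the first time, the simulator gives it a uniformly random unused key. It can then answer the attack call exactly. It answers evaluation calls as though the vectors not yet returned were absent.

Couple the simulator with the true instance by using the true keys. Given the simulated history, the keys of the vectors not yet returned are uniform among the unused keys. An evaluation answer is wrong only if its point lies in the support belonging to one of these vectors, and each point lies in at most one support. The probability of any wrong answer is therefore at most

$$
\frac{Q(2Q+2)}{(2mQ)^5-2Q-2}\le\frac{m^{-3}}4 .\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

Fix the internal randomness of the algorithm. "The run on a list" means the run on its image under $U$. Deleting vectors that a run never returns does not change that run.

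Call a vector $v$ *quiet* at a query $y$ if $|\langle Uv,y\rangle|\le\tau\|y\|$.

**Comparison.** Let $z=\kappa ae+v$ and $z'=\kappa a'e+v'$ with $0\le a'\le\min\{3,a-b\}$, and suppose that $v$ and $v'$ are quiet at $y$. We claim that $z'$ is not returned at $y$ from any list containing $z$. If $\langle Ue,y\rangle\le\|y\|/4$, then $\tau\le\kappa/4$ and (4) give

$$
\langle Uz',y\rangle\le(3\kappa/4+\tau)\|y\|\le w(y).
$$

Otherwise,

$$
\langle U(z-z'),y\rangle>(\kappa b/4-2\tau)\|y\|=0 .
$$

This proves the claim.

For $z'\in Z'$, call $z'-\langle z',e\rangle e$ its *residual*. The residual has norm at most 4 and is orthogonal to the whole frame. Since $t-h\le t-o_i-b$, the level condition of the comparison holds for every pair $z_i\in Z$, $z'\in Z'$.

**Concentration.** Suppose that $y$ is determined by the images under $U$ of some frame vectors, and that $v$ is orthogonal to those vectors with $\|v\|\le4$. Conditionally on these images, $Uv$ is uniform on a sphere in a subspace of dimension at least $n/2$. A uniform unit vector in $\mathbb R^l$ has inner product at least $a$ with a fixed unit vector with probability at most $e^{-la^2/2}$ [2]. Thus $v$ fails to be quiet at $y$ with probability at most

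$$
2e^{-n\tau^2/64}\le2(2mQ)^{-4}.
$$

Each case below imposes at most $4Q^3$ conditions of this kind. They all hold with probability at least $1-m^{-3}/2$.

**Staggered schedule.** For $1\le j\le K$, let $\mathcal Q_j$ be the set of queries in round $j$ of the run on $(z_1,\dots,z_{j-1})$. It is determined by $Ue,Uv_1,\dots,Uv_{j-1}$. Require $v_j,\dots,v_K$ and all residuals to be quiet on $\mathcal Q_j$.

We show by induction that the first $j$ rounds agree on $Y$ and on all lists $(z_1,\dots,z_i)$ with $i\ge j$. The case $j=0$ is trivial. If the statement holds for $j-1$, all these runs submit $\mathcal Q_j$ in round $j$. By comparison with $z_j$, neither a later vector of $Z$ nor a vector of $Z'$ is returned. So the answers are those for $(z_1,\dots,z_j)$. The case $j=K$ is the lemma.

**Tied schedule.** For each $i$, require $v_i$ to be quiet at all queries of the run on $Z\setminus\{z_i\}$. Also require all residuals to be quiet at all queries of the run on $Z$.

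The run on $Z$ makes at most $Q<J$ queries, so it never returns some $z_i$. It therefore equals the run on $Z\setminus\{z_i\}$, and $v_i$ is quiet at each of its queries. By comparison with $z_i$, adding $Z'$ to the list changes none of the answers. $\blacksquare$

### A.3 Proof of Lemma 3

By (5), $\nu\le1/3$. Put $\mu=\sqrt{4-\nu^2}\ge1$, $A=h\|\alpha\|$ and $A'=h\|\alpha'\|$. Since $\|\alpha\|,\|\alpha'\|\le3\kappa\sqrt J$, we have

$$
A,A'\le\nu/4,\qquad AA'/h\le9hJ\le1/4 .
$$

Every off-diagonal entry of the matrix

$$
\begin{pmatrix}
1&0&-A/\mu&-A'/\mu\\
0&1&-A/\nu&A'/\nu\\
-A/\mu&-A/\nu&1&AA'/h\\
-A'/\mu&A'/\nu&AA'/h&1
\end{pmatrix}
$$

thus has absolute value at most $1/4$. The matrix is diagonally dominant, so it is the Gram matrix of unit vectors $q_1,q_2,\bar v,\bar v'$. Define

$$
e=(\mu q_1-\nu q_2)/2,\qquad e'=(\mu q_1+\nu q_2)/2 .
$$

These are unit vectors at distance $\nu$, and

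$$
\langle\bar v,e\rangle=\langle\bar v',e'\rangle=0,\qquad\langle\bar v,e'\rangle=-A,\qquad\langle\bar v',e\rangle=-A'.
$$

Choose subspaces $E,E'$ of dimension $J-1$ that are orthogonal to each other and to the four vectors. This is possible because $2J+2\le n$. Choose an orthonormal basis $(v_i)$ of $\mathbb R\bar v\oplus E$ with $\langle v_i,\bar v\rangle=\alpha_i/\|\alpha\|$, and choose $(v'_j)$ in $\mathbb R\bar v'\oplus E'$ in the same way. We obtain two frames with

$$
\langle v_i,e'\rangle=-h\alpha_i,\qquad\langle v'_j,e\rangle=-h\alpha'_j,\qquad\langle v_i,v'_j\rangle=h\alpha_i\alpha'_j .
$$

It follows that

$$
\langle z'_j,v_i\rangle=-h\alpha_i\alpha'_j+h\alpha_i\alpha'_j=0,
\qquad
\langle z'_j,e\rangle=\alpha'_j(1-\nu^2/2-h).
$$

The last quantity is nonnegative and at most $\kappa t'(1-h)\le\kappa(t'-2h)\le\kappa(t-h)$. Also $\|z'_j\|\le\sqrt{10}$. Hence $Z$ conceals $Z'$. The reverse statement follows by symmetry. $\blacksquare$

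### A.4 Proof of Theorem 1

**Step 1: one kink.** Choose a unit vector $a$ such that $r_pa$ is a feasible perturbation. Let $\ell(\delta,\theta)=C_{\theta x}\theta_1\,\mathrm{clip}(\langle a,\delta\rangle)$, where $\theta_1$ is the first coordinate and the clipping is to $[-r_p,r_p]$. With the origin as the data point, $L_\varepsilon=G|\theta_1|$. The second difference of $\tilde L$ at the origin with step $s=4\Delta/G$ is at least $2Gs-4\Delta=4\Delta$ and at most $C_ss^2$. Therefore

$$
C_s\ge G^2/(4\Delta).
\tag{6}
$$

We will show that, for either schedule,

$$
C_s\ge\frac{G_0^2}{96^2\,\Delta\,hJ}.
\tag{7}
$$

This suffices. Indeed, by (4), one of the two schedules has

$$
hJ\le2b\min\{K^2,Q\}\le C\sqrt\Lambda\,\min\{K^2,Q\}/D,
$$

and averaging (6) and (7) gives the theorem.

If $hJ>1/36$, then (7) follows from (6). If $C_s>m^2G^2/\Delta$, then (7) follows from $hJ\ge8/\sqrt m$. So we assume (5) and $C_s\Delta\le m^2G^2$.

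**Step 2: averaging over rotations.** Identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^m$, and project outputs onto it. For a list $Z$, let $\tilde L_Z$ be the surrogate for the random instance of Lemma 1. Define

$$
\bar L_Z(y)=\mathbb E\,\tilde L_{UZ}(Uy),
$$

where the expectation is over the keys and a uniform orthogonal matrix $U$. This function is $C_s$-smooth. It is within $\Delta$ of $G_0f_Z$ because the wall is radial. For every orthogonal $V$,

$$
\bar L_{VZ}(Vy)=\bar L_Z(y).
\tag{8}
$$

**Step 3: a concealed list barely affects the gradient.** Let $Z$ conceal $Z'$, and let $Y$ be their concatenation in either order. We claim that

$$
\|\nabla\bar L_Y(se)-\nabla\bar L_Z(se)\|\le\zeta:=10G/\sqrt m\qquad(0\le s\le R).
\tag{9}
$$

Let $X_Y$ be $U^{\mathsf T}$ times the output of the smoother on input $sUe$ and the instance for $UY$. Define $X_Z$ in the same way. By (3), their means are within $G/\sqrt m$ of the two gradients in (9). By Lemma 2 and two applications of Lemma 1, their laws are at total variation distance at most $m^{-3}$.

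Each surrogate is $C_s$-smooth and within $\Delta$ of a $G$-Lipschitz function. Taking a step of length $2\sqrt{\Delta/C_s}$ along its gradient shows that

$$
\|\nabla\tilde L\|\le G+2\sqrt{C_s\Delta}\le3mG .
$$

Hence $\mathbb E\|X_Y\|^2$ and $\mathbb E\|X_Z\|^2$ are at most $(4mG)^2$. A maximal coupling and the Cauchy–Schwarz inequality give

$$
\|\mathbb EX_Y-\mathbb EX_Z\|\le8mG\cdot m^{-3/2}.
$$

Adding the two biases proves (9).

**Step 4: raising the level by at most $h$.** For the list $Z$ of a frame at level $t$, define

$$
\Phi(t)=\bar L_Z(Re)-\bar L_Z(0),
\qquad
\Psi(t)=-\Big\langle\nabla\bar L_Z(Re),\ \frac{\nu^2}2e+h\sum_i\alpha_iv_i\Big\rangle .
$$

By (8), neither quantity depends on the frame. Also by (8), $\nabla\bar L_Z(Re)$ is fixed by every orthogonal map that fixes the frame, so it lies in the span of the frame.

Take the frames of Lemma 3 for levels $t,t'$, and let $Y=(Z,Z')$. The projection of $e'-e$ onto the span of the first frame is $-\frac{\nu^2}2e-h\sum_i\alpha_iv_i$, and the symmetric statement holds for the second frame. Thus

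$$
\langle\nabla\bar L_Z(Re),e'-e\rangle=\Psi(t),
\qquad
\langle\nabla\bar L_{Z'}(Re'),e-e'\rangle=\Psi(t').
\tag{10}
$$

Concealment is mutual, so (9) holds for both $(Z,e)$ and $(Z',e')$ with the same function $\bar L_Y$.

First take $t'=t$. Adding the identities in (10), and using (9) and the smoothness of $\bar L_Y$, gives

$$
2\Psi(t)\le C_sR\nu^2+2\zeta\nu\qquad\text{for every }t\in[2,3].
\tag{11}
$$

Now take any $t'$ with $|t'-t|\le h$. Integrate (9) along the segments from the origin to $Re$ and to $Re'$. The value $\bar L_Y(0)$ cancels, and we obtain

$$
\begin{aligned}
\Phi(t')-\Phi(t)
&\le\bar L_Y(Re')-\bar L_Y(Re)+2R\zeta\\
&\le R\Psi(t)+R\zeta\nu+\tfrac12C_sR^2\nu^2+2R\zeta\\
&\le C_sR^2\nu^2+3R\zeta .
\end{aligned}
$$

The second line uses smoothness, (9) and (10). The third uses (11) and $\nu\le1/3$.

Our choice of $\tau$ gives $\tau G_0=30G/\sqrt n\ge3\zeta$. Therefore $3R\zeta\le R\tau G_0=b\Delta\le h\Delta$, and

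$$
\Phi(t')-\Phi(t)\le C_sR^2\nu^2+h\Delta .
\tag{12}
$$

**Step 5: from level 2 to level 3.** At level $t$ we have $G_0f_Z(Re)=G_0\kappa Rt=8\Delta t$, while $f_Z(0)=w(0)$ does not depend on $t$. Hence

$$
\Phi(3)-\Phi(2)\ge8\Delta-4\Delta=4\Delta .
$$

Divide $[2,3]$ into $\lceil1/h\rceil\le2/h$ intervals of length at most $h$. On one of them $\Phi$ increases by at least $2h\Delta$, so (12) gives $C_s\ge h\Delta/(R\nu)^2$. Since $R\nu=96\Delta h\sqrt J/G_0$, this is (7). $\blacksquare$

### A.5 Proof of Lemma 4

By averaging, it suffices to treat one data point $x$. Let $\psi(\delta,\theta)=\ell(x+\delta,\theta)-\ell(x,\theta)$. For feasible $\delta$, this function is $G$-Lipschitz and $2C_{\theta\theta}$-smooth in $\theta$. So $H=\max_\delta\psi$ is $G$-Lipschitz, and $H+C_{\theta\theta}\|\cdot\|^2$ is convex. Both properties pass to $H_\sigma$. For a unit vector $u$, Gaussian integration by parts gives

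$$
|u^{\mathsf T}\nabla^2H_\sigma(\theta)u|
=\sigma^{-1}\big|\mathbb E[\langle\nabla H(\theta+\sigma\xi),u\rangle\langle\xi,u\rangle]\big|\le G/\sigma .
$$

For the approximation error, we use

$$
\big|\psi(\delta,\theta+\sigma\xi)-\psi(\delta,\theta)-\sigma\langle\nabla_\theta\psi(\delta,\theta),\xi\rangle\big|\le C_{\theta\theta}\sigma^2\|\xi\|^2 .
$$

Fixing a $\delta$ that is optimal at $\theta$ gives $H_\sigma-H\ge-C_{\theta\theta}m\sigma^2$. Maximizing over $\delta$ gives

$$
H_\sigma-H\le\sigma\,\mathbb E\max_\delta\langle\nabla_\theta\psi(\delta,\theta),\xi\rangle+C_{\theta\theta}m\sigma^2 .
$$

The Sudakov–Fernique inequality [17] states that, of two centered Gaussian processes, the one with smaller mean-square increments has the smaller expected supremum. The map $\delta\mapsto\nabla_\theta\psi(\delta,\theta)$ is $C_{\theta x}$-Lipschitz. With $\xi'\sim\mathcal N(0,I_d)$, the expectation above is therefore at most

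$$
C_{\theta x}\,\mathbb E\max_{\|\delta\|_p\le\varepsilon}\langle\delta,\xi'\rangle
\le C_{\theta x}\varepsilon d^{1-1/p}\,\mathbb E\|\xi'\|_\infty
\le GW_p\sqrt{2\log(2d)} .\qquad\blacksquare
$$

### A.6 Proof of Theorem 2

Set

$$
\lambda=\log(8m),\qquad
\sigma=\frac{\Delta}{4GD\sqrt{2\log(2d)}},\qquad
\gamma=\frac{4G^2}\Delta+\frac{4G\lambda^2}{\sigma K^2}.
$$

Lemma 4 gives $|H_\sigma-H|\le\Delta/4+\Delta/16$. We construct a surrogate with smoothness $C_{\theta\theta}+\gamma$, which is at most the stated bound.

Almost everywhere, each of the $N$ maxima in $L_\varepsilon$ is differentiable, and its gradient is that of $\ell$ at any optimal attack. One attack call and one evaluation call at $\theta'+\sigma\xi$ thus give an unbiased estimate of $\nabla H_\sigma(\theta')$ with norm at most $G$.

**Case $K<2\lambda$.** Here $G/\sigma\le\gamma$. Take $\tilde L=L_0+H_\sigma$, and output $\nabla L_0(\theta)$ plus one such estimate.

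**Case $K\ge2\lambda$.** Let

$$
P_\theta(y)=H_\sigma(y)+\frac\gamma2\|y-\theta\|^2,\qquad
\tilde L(\theta)=L_0(\theta)+\min_yP_\theta(y).
$$

Since $\gamma\ge4C_{\theta\theta}$, the function $P_\theta$ is $\mu$-strongly convex and $M$-smooth, with $\mu=\gamma/2$ and $M=\gamma+G/\sigma$. Let $y^*$ be its minimizer. As $H_\sigma$ is $G$-Lipschitz,

$$
\|y^*-\theta\|\le G/\gamma,\qquad
0\le H_\sigma(\theta)-P_\theta(y^*)\le G^2/(2\gamma)\le\Delta/8 .
\tag{13}
$$

In particular $|\tilde L-L_\varepsilon|\le\Delta$.

The gradient of $\theta\mapsto\min P_\theta$ is $\gamma(\theta-y^*)$. By the implicit function theorem, its Hessian is $\gamma S(S+\gamma I)^{-1}$, where $S=\nabla^2H_\sigma(y^*)\succeq-\frac\gamma2I$. The eigenvalues of this Hessian lie in $[-\gamma,\gamma]$. So $\tilde L$ is $(C_{\theta\theta}+\gamma)$-smooth.

To estimate $y^*$, we run $K$ steps of Nesterov's method [14]. Put $a=\sqrt{\mu/M}$. Our choice of $\gamma$ gives

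$$
M/\mu\le2+K^2/(2\lambda^2)\le K^2/\lambda^2,
$$

so $aK\ge\lambda$. Starting from $u=v=\theta$, one step is

$$
y=\frac{u+av}{1+a},\qquad u^+=y-\frac{\tilde g}M,\qquad v^+=(1-a)v+ay-\frac a\mu\tilde g .
$$

Here $\tilde g$ estimates $g=\nabla P_\theta(y)$ from $16m$ independent samples taken in one round. It is unbiased, with mean-square error at most $s^2=G^2/(16m)$.

Let $V=P_\theta(u)-P_\theta(y^*)+\frac\mu2\|v-y^*\|^2$, and condition on the past. Smoothness gives

$$
\mathbb EP_\theta(u^+)\le P_\theta(y)-\frac{\|g\|^2-s^2}{2M}.
$$

The identity $a(v-y)=y-u$ and the convexity of the squared norm give

$$
\begin{aligned}
\frac\mu2\,\mathbb E\|v^+-y^*\|^2
\le{}&\frac\mu2\big((1-a)\|v-y^*\|^2+a\|y-y^*\|^2\big)\\
&+(1-a)\langle g,u-y\rangle+a\langle g,y^*-y\rangle+\frac{\|g\|^2+s^2}{2M}.
\end{aligned}
$$

Add these two bounds and use

$$
\langle g,u-y\rangle\le P_\theta(u)-P_\theta(y),\qquad
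\langle g,y^*-y\rangle+\frac\mu2\|y-y^*\|^2\le P_\theta(y^*)-P_\theta(y).
$$

The result is $\mathbb EV^+\le(1-a)V+s^2/M$. Initially $V\le G^2/\gamma$ by (13), and $aM\ge\mu$. After $K$ steps,

$$
\gamma^2\,\mathbb E\|v-y^*\|^2\le4\gamma\,\mathbb EV\le4G^2e^{-\lambda}+8s^2=G^2/m .
$$

The output $\hat g=\nabla L_0(\theta)+\gamma(\theta-v)$ therefore satisfies (3). The algorithm uses $K$ rounds and $32mK+1$ calls. $\blacksquare$

### A.7 Proof of Corollary 1

Consider an instance in which $L_\varepsilon$ is convex and $G$-Lipschitz. Up to an additive constant, $-F$ equals

$$
\tilde L(\theta)=-\log\mathbb E\exp\big(-L_\varepsilon(\theta+\xi/\sqrt\gamma)\big).
$$

Marginals of log-concave functions are log-concave [15], so $\tilde L$ is convex. As computed in [7], its Hessian is $\gamma I-\gamma^2\Sigma$, where $\Sigma$ is the covariance of the density proportional to the integrand in (2). Hence $\tilde L$ is $\gamma$-smooth.

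Jensen's inequality gives $\tilde L\le L_\varepsilon+G\sqrt{m/\gamma}$. Bounding $L_\varepsilon$ from below by a supporting affine function at $\theta$ gives $\tilde L\ge L_\varepsilon-G^2/(2\gamma)$. On these instances the algorithm is thus a $(\Delta,\gamma)$-smoother with

$$
\Delta=G^2/\gamma+G\sqrt{m/\gamma}.
$$

Since $G^2/\Delta\le\gamma\le C_{\theta\theta}$, we may apply Theorem 1 to the smaller class in which $C_{\theta\theta}$ is replaced by $G^2/\Delta$. For that class $D\ge\sqrt m$. We obtain

$$
1+\frac{\sqrt{m\gamma}}G=\frac{\gamma\Delta}{G^2}\ge\frac{c\sqrt m}{\Lambda^{3/2}\min\{K^2,Q\}},
$$

and rearranging proves the claim. $\blacksquare$

### A.8 Proof of Theorem 3

Use the zero wall, for which the loss of Lemma 1 is linear in $\theta$. Take $n=m$, $\kappa=1$, $K=Q$, the tied schedule and $R=2r$. The hypothesis on $Q$ ensures (5). Take the frames of Lemma 3 with $t=t'=2$, and let $Y=(Z,Z')$. For a uniform orthogonal $U$, consider the instance for $UY$ and the points

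$$
\theta_1=RUe,\qquad\theta_2=RUe'.
$$

Their distance is $R\nu=192\,r\tau\sqrt J\le Cr\sqrt{\Lambda Q/m}$.

Run the loop from $\theta_1$, and stop it just before any attack call at distance more than $r$. Every remaining query $y$ satisfies

$$
\langle Ue,y\rangle\ge\|y\|/3>0,\qquad\langle Uz_1,y\rangle\ge2R-\sqrt5R/2>0 .
$$

The proof of Lemma 2 used the wall only for queries with $\langle Ue,y\rangle\le\|y\|/4$. By the first inequality, that lemma applies to the stopped loop. By the second, the wall is never returned.

Together with Lemma 1, this shows that all gradients returned to the original loop lie in $G_0UZ$ with probability at least $3/4-m^{-3}\ge2/3$. In the same way, from $\theta_2$ they all lie in $G_0UZ'$ with probability at least $2/3$.

Consider the linear functional

$$
\phi(g)=\frac1{G_0}\Big\langle g,\,U\sum_iv_i\Big\rangle .
$$

It equals 1 on $G_0UZ$, and it equals 0 on $G_0UZ'$ and at the origin. These are all the gradients that an attack call can return. On a convex combination of them, $\phi$ therefore lies in $[0,1]$. Averaging over $U$ and the keys gives

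$$
\mathbb E\,\phi\big(\bar g(\theta_1)-\bar g(\theta_2)\big)\ge\tfrac23-\tfrac13=\tfrac13 .
$$

The norm of $\phi$ is $\sqrt J/G_0$. So for some choice of $U$ and the keys,

$$
\|\bar g(\theta_1)-\bar g(\theta_2)\|\ge\frac{G_0}{3\sqrt{Q+1}}\ge\frac{cG}{\sqrt{\Lambda Q}} .\qquad\blacksquare
$$
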